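# Sub-sampled Newton methods at boundary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**
For finite-sum minimization over a convex set, we determine the worst-case complexity in terms of the condition number restricted to the cone of feasible directions at the solution. At a relative interior solution, a Hessian sample of size logarithmic in the dimension gives a problem-independent local rate, while momentum and variance reduction give square-root speedups. We show that all three benefits can disappear at a boundary solution. With $n$ components of restricted condition number $\kappa_1$, the optimal number of component evaluations for relative accuracy $\varsigma$ is $\Theta(n\kappa_1\ln(1/\varsigma))$, and damped gradient projection attains it. The lower bound holds for *quadratics*, in polynomial dimension, against randomized methods that know the constraint set and receive *half of the component Hessians for free*. It also shows that the Frank–Wolfe rate is optimal for quadratic minimization by matrix-vector products.

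**Keywords** Newton-type methods · Sub-sampling · Restricted condition number · Oracle complexity

**Mathematics Subject Classification** 49M15 · 65K05 · 90C25 · 90C60

## 1 Introduction

This paper concerns the constrained finite-sum problem

$$\min_{\mathbf x\in\mathscr C}F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1}$$

where $\mathscr C\subseteq\mathbb R^p$ is closed and convex. The error of any feasible point lies in the cone $\mathscr K$ of feasible directions at the solution $\mathbf x^\star$. It is therefore natural to measure curvature only along $\mathscr K$, which can give a far smaller condition number than the usual one.

Roosta-Khorasani and Mahoney [21] built their local theory of sub-sampled Newton methods (SSN) on this restricted condition number. They proved that a Hessian sample of size polynomial in it, and logarithmic in $p$, gives a linear rate that does not depend on the problem. They assume that $\mathbf x^\star$ lies in the relative interior of $\mathscr C$, so that $\mathscr K$ is a subspace. This covers equality constraints but excludes an active norm constraint, which is the usual reason for $\mathscr K$ to be small. Here we determine what restricted conditioning guarantees when that assumption is removed.

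Sections 1.1–1.5 give the framework, earlier work, contributions, notation and assumptions. Section 2 treats Hessian sampling on a cone. Upper bounds are in Sects. 3.1 and 3.2, and the main lower bound is in Sect. 3.3. They are combined in Sect. 3.4 and compared with the interior case in Sect. 3.5. Section 4 discusses the scope of the results.

### 1.1 Framework

As in [21], our upper bounds use the scaled gradient projection scheme

$$\widehat{\mathbf x}^{(k)}\in\arg\min_{\mathbf x\in\mathscr C}\Big\{\nabla F(\mathbf x^{(k)})^T(\mathbf x-\mathbf x^{(k)})+\tfrac12(\mathbf x-\mathbf x^{(k)})^TH_k(\mathbf x-\mathbf x^{(k)})\Big\},\tag{2a}$$

$$\mathbf x^{(k+1)}=\mathbf x^{(k)}+\alpha_k(\widehat{\mathbf x}^{(k)}-\mathbf x^{(k)}).\tag{2b}$$

SSN takes $H_k$ to be an average of sampled component Hessians.

Our lower bounds apply to a much larger class. A *method* knows $\mathscr C$, a starting point $\mathbf x^{(0)}\in\mathscr C$ and the constants of Sect. 1.5. It may randomize, and its computation is unlimited, so projections and subproblems such as (2a) are free. It learns about the objective adaptively, in two ways.

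- A *call of width $b$* specifies an index $i$ and at most $b$ points of $\mathbb R^p$. It returns $f_i$ and $\nabla f_i$ at those points. For quadratics we supply the linear terms for free, so calls also provide Hessian-vector products.
- *Opening* component $i$ returns the whole function $f_i$, including its Hessian.

A *pass* is one call on every component. The method *reaches accuracy $\varsigma$* if its output $\widehat{\mathbf x}\in\mathscr C$ satisfies

$$F(\widehat{\mathbf x})-F(\mathbf x^\star)\le\varsigma\big(F(\mathbf x^{(0)})-F(\mathbf x^\star)\big).$$

We ask three questions.

**(Q.1)** Does restricted conditioning alone give a dimension-free linear rate on every convex set?

**(Q.2)** Can a small Hessian sample make that rate problem-independent?

**(Q.3)** Can Krylov methods, momentum or variance reduction improve it? For $n=1$, this asks how many Hessian-vector products an inexact solution of (2a) requires.

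### 1.2 Related work

Linear convergence of projected gradient methods under restricted curvature is established in [1] for decomposable regularizers, and in [19] for general constraints and random designs. Accelerated variants exploit sparse eigenvalue conditions [14], or combine restricted growth with unrestricted smoothness [22,23]. Newton sketch [20] allows boundary solutions, with a sketch size governed by the Gaussian width of the cone. These results suggest that a small cone can be exploited together with acceleration or sampling. We show that restricted conditioning alone does not permit this.

Lower bounds for finite sums with Euclidean smoothness have the form $n+\sqrt{n\kappa}$, up to logarithms [4,24]. For quadratics, classical matrix-vector bounds concern deterministic methods [16]; see also [15] for $\ell_p$ balls. Randomized methods are treated in [6,7] through rotational invariance. A known constraint set destroys that invariance.

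Several settings are known to rule out acceleration. The Frank–Wolfe lower bounds in [9,12,13] restrict how the method accesses the *set*. The bounds of Guzmán and Nemirovski [10], and those of [2] for relative smoothness, allow a known set but use non-quadratic objectives. Among these, [10] is closest to our results. Its functions hide information by being locally independent of undiscovered directions. A quadratic cannot do this, since its product with a random vector involves the entire Hessian.

Our proof uses three classical ingredients: the tridiagonal quadratic of [17], conditioning a Gaussian matrix on adaptive measurements [5], and the soft-covering idea from information theory [11,25].

### 1.3 Contributions

The answer to (Q.1) is yes. In the worst case, the answers to (Q.2) and (Q.3) are no.

**Table 1** Summary of the results

| Question | Upper bound | Lower bound | Combined statement |
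|---|---|---|---|
| Number of component calls | Theorem 1 | Theorem 3 | Theorem 4 |
| Hessian sample size | Lemma 1, Theorem 2 | Example 1, Corollary 1 | Table 2 |
| Quadratics with bounded curvature | Frank–Wolfe [12] | Theorem 5 | Theorem 5 |

The upper bounds are short adaptations of standard arguments. The main contribution is Theorem 3. To our knowledge, it is the first result that rules out acceleration for convex quadratics over a fully known set against all randomized matrix-vector methods.

The construction starts from a chain quadratic whose usual condition number is of order $D^2$. Its solution is placed among decoys indexed by the paths of a tree. A decoy that leaves the true path never returns, which lowers the condition number on the cone to $O(D)$. An error-correcting code couples $n$ copies, so that each component obeys the same bound.

The difficulty is that the method knows every decoy and receives exact real numbers, so a single product might identify the solution. We mask the chain with many statistically identical chains. We then show that the finite list of decoys behaves like a Gaussian prior until the method reaches the corresponding level.

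### 1.4 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf h\|_A^2=\mathbf h^TA\mathbf h$. We write $[n]=\{1,\dots,n\}$, and $P_V$ is the orthogonal projector onto $V$. The letters $c,C$ denote positive absolute constants. The cone of feasible directions is

$$\mathscr K=\{t(\mathbf x-\mathbf x^\star):\ t\ge0,\ \mathbf x\in\mathscr C\}.$$

### 1.5 Assumptions

Each $f_i$ is convex and twice continuously differentiable on $\mathbb R^p$, and (1) has a solution $\mathbf x^\star$. For constants $0<\gamma\le K\le K_1$, all $\mathbf x\in\mathscr C$ and all $\mathbf h\in\mathscr K$, we assume

$$\gamma\|\mathbf h\|^2\le\mathbf h^T\nabla^2F(\mathbf x)\mathbf h\le K\|\mathbf h\|^2,\qquad \mathbf h^T\nabla^2f_i(\mathbf x)\mathbf h\le K_1\|\mathbf h\|^2\quad(i\in[n]).\tag{3}$$

The restricted condition numbers are $\kappa=K/\gamma$ and $\kappa_1=K_1/\gamma$. These are the curvature conditions of [21], without the relative interior assumption. For comparison, we also use the possibly infinite quantity

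$$\bar\kappa=\sup_{i\in[n],\,\mathbf x\in\mathbb R^p}\|\nabla^2f_i(\mathbf x)\|/\gamma .$$

## 2 Sub-sampling

Draw a sample $\mathscr S$ uniformly with replacement, and put $H=|\mathscr S|^{-1}\sum_{i\in\mathscr S}\nabla^2f_i(\mathbf x)$. On a subspace, $O(\kappa_1\ln p)$ samples make $H$ positive definite [21, Lemma 1]. On a cone, $\ln p$ must be replaced by $p$.

**Lemma 1** (Curvature on a cone) *Let $\mathbf x\in\mathscr C$, $A=\nabla^2F(\mathbf x)$ and $0<\varepsilon,\delta<1$. If*

$$|\mathscr S|\ge75\kappa_1\varepsilon^{-2}\big(p\ln(15\sqrt{\kappa_1}/\varepsilon)+\ln(2/\delta)\big),$$

*then, with probability at least $1-\delta$, we have $|\mathbf h^T(H-A)\mathbf h|\le\varepsilon\|\mathbf h\|_A^2$ for all $\mathbf h\in\mathscr K$.*

*Proof* Use the seminorm $\max_i\|\mathbf h\|_{\nabla^2f_i(\mathbf x)}$, which dominates $\|\mathbf h\|_H$. By (3), the set $\{\mathbf h\in\mathscr K:\|\mathbf h\|_A=1\}$ has radius at most $\sqrt{\kappa_1}$ in this seminorm. It therefore contains an $\varepsilon/5$-net with at most $(15\sqrt{\kappa_1}/\varepsilon)^p$ points.

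At a net point, $\|\mathbf h\|_H^2$ is an average of independent variables in $[0,\kappa_1]$ with mean one. By Chernoff's inequality, it is within $\varepsilon/5$ of one except with probability $2\exp(-|\mathscr S|\varepsilon^2/(75\kappa_1))$. A union bound gives $|\|\mathbf h\|_H-1|\le2\varepsilon/5$ on the whole set. Squaring proves the claim. □

**Example 1** Let $p$ be even, let $n=rp$ for an integer $r\ge1$, and set

$$\mathscr C=\Big\{\mathbf x\ge0:\ \max_jx_j\le\frac2p\sum_jx_j\Big\}.$$

Take $f_i(\mathbf x)=nx_i^2/2$ for $i\le p$ and $f_i=0$ otherwise. Then $F(\mathbf x)=\|\mathbf x\|^2/2$, $\mathbf x^\star=\mathbf0$, $\mathscr K=\mathscr C$, and (3) holds with $\kappa_1=4r$. If $|\mathscr S|\le\kappa_1p/16$, then with probability at least $1/2$ the sample misses at least $p/2$ coordinates. Their indicator vector lies in $\mathscr K$ and in the kernel of $H$.

This example concerns only the plain estimator. It leaves open whether regularization, adaptive sampling or reuse of samples could help. Theorem 3 covers all of these.

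## 3 Convergence results

### 3.1 Global convergence

Even when $\bar\kappa$ is huge, curvature is controlled along the difference of two feasible errors. This suggests a long projected step followed by damping, as in conditional gradient methods [12,13].

**Theorem 1** (Global convergence of damped gradient projection) *Under (3), scheme (2) with $H_k=\gamma I$ and $\alpha_k=1/(4\kappa)$ satisfies*

$$F(\mathbf x^{(k+1)})-F(\mathbf x^\star)\le\Big(1-\frac1{8\kappa}\Big)\big(F(\mathbf x^{(k)})-F(\mathbf x^\star)\big).$$

*Proof* Drop the iteration index. Put $\mathbf h=\mathbf x-\mathbf x^\star$, $\widehat{\mathbf h}=\widehat{\mathbf x}-\mathbf x^\star$, $\mathbf d=\widehat{\mathbf h}-\mathbf h$, $\mathbf g=\nabla F(\mathbf x)$ and $\Delta=F(\mathbf x)-F(\mathbf x^\star)$.

Strong convexity on the segment $[\mathbf x^\star,\mathbf x]$ gives $\Delta\ge\gamma\|\mathbf h\|^2/2$. It also shows that the model in (2a) is at most $-\Delta$ at $\mathbf x^\star$. Since the model is $\gamma$-strongly convex,

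$$-\mathbf g^T\mathbf d\ge\Delta+\tfrac\gamma2\|\widehat{\mathbf h}\|^2\ge\tfrac\gamma2\big(\|\mathbf h\|^2+\|\widehat{\mathbf h}\|^2\big).$$

For the Hessian $A$ of $F$ at any feasible point, it follows that

$$\mathbf d^TA\mathbf d\le2\|\mathbf h\|_A^2+2\|\widehat{\mathbf h}\|_A^2\le-4\kappa\,\mathbf g^T\mathbf d.$$

Hence $F(\mathbf x+\alpha\mathbf d)\le F(\mathbf x)+\alpha(1-2\alpha\kappa)\mathbf g^T\mathbf d$ for $\alpha\in[0,1]$. Take $\alpha=1/(4\kappa)$ and use $-\mathbf g^T\mathbf d\ge\Delta$. □

The proof also gives $\Delta\le-\mathbf g^T\mathbf d\le8\kappa\Delta$. One projection therefore provides a stopping test that involves only restricted constants.

### 3.2 Local convergence

With the larger sample of Lemma 1, the local argument of [20,21] extends to the boundary. In this subsection only, assume that

$$|\mathbf u^T(\nabla^2F(\mathbf x)-\nabla^2F(\mathbf y))\mathbf v|\le L\|\mathbf x-\mathbf y\|\|\mathbf u\|\|\mathbf v\|$$

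whenever $\mathbf x,\mathbf y\in\mathscr C$ and $\mathbf u,\mathbf v,\mathbf x-\mathbf y\in\mathscr K$.

**Theorem 2** (Error recursion) *Let $A=\nabla^2F(\mathbf x^{(k)})$, $H_k=H$ and $\alpha_k=1$. On the event of Lemma 1,*

$$\|\mathbf x^{(k+1)}-\mathbf x^\star\|_A\le\frac{3\varepsilon}{1-\varepsilon}\|\mathbf x^{(k)}-\mathbf x^\star\|_A+\frac{L}{2(1-\varepsilon)\gamma^{3/2}}\|\mathbf x^{(k)}-\mathbf x^\star\|_A^2 .$$

*Proof* Let $\mathbf u,\mathbf v\in\mathscr K$ have unit $A$-norm. Applying Lemma 1 to $\mathbf u$, $\mathbf v$ and $\mathbf u+\mathbf v$ gives $|\mathbf u^T(H-A)\mathbf v|\le3\varepsilon$. With $\mathbf h,\widehat{\mathbf h}$ as above, the optimality conditions of (1) and (2a) yield

$$\widehat{\mathbf h}^TH\widehat{\mathbf h}\le\widehat{\mathbf h}^T\big(H\mathbf h-\nabla F(\mathbf x^{(k)})+\nabla F(\mathbf x^\star)\big)\le3\varepsilon\|\widehat{\mathbf h}\|_A\|\mathbf h\|_A+\tfrac L2\|\widehat{\mathbf h}\|\|\mathbf h\|^2.$$

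The left side is at least $(1-\varepsilon)\|\widehat{\mathbf h}\|_A^2$. The claim follows from (3). □

### 3.3 Lower bounds

We now show that Theorem 1 cannot be improved. The hard functions are quadratic, so $L=0$ and every starting point is in the local regime.

**Theorem 3** (No acceleration and no gain from sampling) *Let $n,b\ge1$ be integers, $\kappa_0\ge200$ and $0<\varsigma\le10^{-5}$. There is a polytope $\mathscr C\subset\mathbb R^p$ containing $\mathbf x^{(0)}=\mathbf0$, with*

$$p\le n\ln(2n)\,(b\kappa_0/\varsigma)^C,$$

*that has the following property. Consider any method that opens at most $n/2$ components and makes at most*

$$\frac{n\kappa_0\ln(1/\varsigma)}{20000}$$

*calls of width $b$. There are strongly convex quadratics $f_1,\dots,f_n$, with $\kappa_1\le\kappa_0$ and $\bar\kappa\le n\kappa_0^2$, on which the method fails to reach accuracy $\varsigma$ with probability at least $0.9$.*

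The construction has parameters $D\ge2$, an integer depth $\ell\ge2$, and the width $b$. Until the proof of Theorem 3, we assume that $n$ is a multiple of $48$.

#### 3.3.1 The chain

Put

$$\rho=\frac{D-1}{D+1},\qquad\mu=\frac2{D^2-1},$$

so that $2+2\mu=\rho+1/\rho$ and $\ln(1/\rho)\le4/D$. For $t\in[\ell]$, let $\mathbf z_t$ be the sequence $(\rho^j\mathbf 1_{j\ge t})_{j\ge1}$, and put $\mathbf z_\infty=\mathbf0$.

Identify the span of these sequences with $\mathbb R^\ell$ through the orthonormal basis $\mathbf e_1,\dots,\mathbf e_{\ell-1},\mathbf z_\ell/\|\mathbf z_\ell\|$. Then $\mathbf z_t$ has coordinates $a_j\mathbf 1_{j\ge t}$, where $a_j=\rho^j$ for $j<\ell$ and $a_\ell=\|\mathbf z_\ell\|$. Note that $\sum_ja_j\le D/2$.

Let $J$ be the matrix of the form $\sum_{j\ge1}(z_j-z_{j+1})^2$ in this basis. It is tridiagonal, and $0\preceq J\preceq4I$.

**Lemma 2** (Tails of the chain) *We have $(J+2\mu I)\mathbf z_1=(1-\rho)\mathbf e_1$. The vectors $\mathbf z_t$ are orthogonal with respect to $J+2\mu I$, and*

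$$\mathbf z_t^T(J+2\mu I)\mathbf z_t\le\rho^{2t-1}=2D\mu\|\mathbf z_t\|^2.\tag{4}$$

*Every nonnegative combination $\mathbf u$ of the $\mathbf z_t$ satisfies $\mathbf u^TJ\mathbf u\le2D\mu\|\mathbf u\|^2$.*

*Proof* On sequences, the operator of the form, plus $2\mu I$, maps $\mathbf z_1$ to $(1-\rho)\mathbf e_1$. For $t\ge2$, it maps $\mathbf z_t$ to $\rho^{t-1}\mathbf e_t-\rho^t\mathbf e_{t-1}$. These images are orthogonal to every later tail. Together with $1-\rho^2=2D\mu\rho$, this proves the first claims. For $\mathbf u=\sum_t\beta_t\mathbf z_t$ with $\beta_t\ge0$, we obtain

$$\mathbf u^TJ\mathbf u\le2D\mu\sum_t\beta_t^2\|\mathbf z_t\|^2\le2D\mu\|\mathbf u\|^2,$$

because the tails have nonnegative inner products. □

#### 3.3.2 The constraint set

Choose the following constants in order:

$$\varepsilon_0=\frac{\mu a_\ell^2}{1000},\quad\eta=\frac{\varepsilon_0}{200\ell D^2},\quad\theta=\Big\lceil\frac{16}{\eta^2}\Big\rceil,\quad q=b\ell^2,\quad\delta=\frac1{1000nq},\quad\tau=\sqrt{2\ln(1/\delta)},$$

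$$R=5q\tau\sqrt\theta,\quad B=e^{2R^2/\eta},\quad N=\lceil B^{100}\rceil,\quad m=\lceil8\ell\ln N\rceil,\quad d=\theta m.\tag{5}$$

They satisfy $\eta\le10^{-6}$, $B\ge\max\{1/\delta,d\}$, $m\ge2q$, and

$$d\le(b\ell D\rho^{-\ell})^C\ln n.\tag{6}$$

Take the complete $N$-ary tree of depth $\ell$. Each non-root node will carry a *label* in $\mathbb R^d$. We also need a distribution $\nu$ on words in $[N]^n$. A word in its support is *isolated* if it differs from every other word in the support in more than $n/6$ positions. A *box* is a Cartesian product of subsets of $[N]$.

**Lemma 3** (Labels and code) *The labels and $\nu$ can be chosen so that the following hold.*

*(a) Every label satisfies $|\|\mathbf y\|^2/d-1|\le\eta$. Labels of distinct nodes satisfy $|\mathbf y^T\mathbf y'|/d\le\eta$.*

*(b) For every internal node and every polynomial $\psi$ of degree at most two, the fraction of children whose label satisfies $\psi>0$ is within $N^{-1/4}$ of the standard Gaussian measure of $\{\psi>0\}$.*

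*(c) Fix any values of at most $2n/3$ coordinates. The conditional law under $\nu$ of the remaining coordinates gives every box a mass within $3N^{-n/48}$ of its uniform mass.*

*(d) Non-isolated words have total $\nu$-mass at most $1/N$.*

*Proof* Draw independent standard Gaussian labels. There are at most $2N^\ell\le2e^{m/8}$ of them. Each inequality in (a) fails with probability at most $2e^{-d\eta^2/8}\le2e^{-2m}$, so a union bound applies.

The sets in (b) have VC dimension at most $(d+1)^2$. By the Vapnik–Chervonenkis inequality [8, Chaps. 12–13], (b) fails at a given node with probability at most

$$8(N+1)^{(d+1)^2}e^{-\sqrt N/32}.$$

Since $d,\ell\le N^{1/100}$, this also survives a union bound.

Let $\nu$ be the empirical distribution of $N^{3n/4}$ independent uniform words. Consider a box with $r\le2n/3$ designated singleton sides. Its uniform mass is at most $N^{-r}$. By Bernstein's inequality, its $\nu$-mass differs from its uniform mass by more than $N^{-r-n/48}$ with probability at most $2\exp(-N^{n/24}/3)$. There are at most $2^{n+nN}$ choices of box and designated sides, and $N^{n/24}\ge N^2$. Thus all these estimates hold together with high probability. Dividing the estimate for a box by that for the conditioning event gives (c).

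Finally, the expected mass of non-isolated words is at most $N^{3n/4}2^nN^{-5n/6}\le N^{-2}$. Markov's inequality gives (d). The four failure probabilities sum to less than one. □

Fix such a choice. A *path* $\omega=(\mathbf c_1,\dots,\mathbf c_\ell)$ is a sequence of words in the support of $\nu$. For each $i\in[n]$, the symbols $\mathbf c_1(i),\dots,\mathbf c_\ell(i)$ trace a branch of the tree, with labels $\mathbf y_1^i(\omega),\dots,\mathbf y_\ell^i(\omega)$.

Let $p=nd$, and split vectors into blocks $\mathbf x=(\mathbf x^1,\dots,\mathbf x^n)$. Define

$$\mathbf x_\omega^i=\frac1{\sqrt d}\sum_{j=1}^\ell a_j\mathbf y_j^i(\omega),\qquad\mathscr C=\operatorname{conv}\big(\{\mathbf0\}\cup\{\mathbf x_\omega\}\big),\qquad\mathscr Q=\operatorname{conv}\{\pm\mathbf x_\omega\}.$$

The labels, the code and both sets are known to the method.

#### 3.3.3 The objective

Draw $\omega^\star$ by taking $\ell$ independent words from $\nu$, and abbreviate $\mathbf y_j^i=\mathbf y_j^i(\omega^\star)$. Let $\mathbf w$ be the first coordinate vector of $\mathbb R^m$.

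Given $\omega^\star$, draw independent matrices $G_j^i\in\mathbb R^{d\times m}$. The first column of $G_j^i$ is

$$G_j^i\mathbf w=\sqrt{1-\eta}\,\mathbf y_j^i+\sqrt\eta\,\boldsymbol\xi_j^i.$$

The vector $\boldsymbol\xi_j^i$ and the other columns are independent standard Gaussians. Set

$$W^i=\frac1d\sum_{j,k=1}^\ell J_{jk}G_j^i(G_k^i)^T\succeq0,$$

$$f_i(\mathbf x)=\frac\mu2\|\mathbf x\|^2+n\Big(\frac12(\mathbf x^i)^TW^i\mathbf x^i-\frac{1-\rho}{\sqrt d}(\mathbf y_1^i)^T\mathbf x^i\Big).\tag{7}$$

All components are $\mu$-strongly convex, and we take $\gamma=\mu$.

**Lemma 4** (Geometry of the instance) *With probability at least $0.99$, the following hold.*

*(a) The point $\mathbf x^\star=\mathbf x_{\omega^\star}$ minimizes $F$ over $\mathscr Q$, and hence over $\mathscr C$.*

*(b) The problem on $\mathscr C$ has $\kappa_1\le100D$ and $\bar\kappa\le18nD^2$.*

*(c) We have $F(\mathbf0)-F(\mathbf x^\star)\le2n\rho/D$, and $\mathbf x^T\nabla^2F\,\mathbf x\le2n$ for all $\mathbf x\in\mathscr Q$.*

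*Proof* Write $G_j^i=\sqrt{1-\eta}\,\mathbf y_j^i\mathbf w^T+E_j^i$. Consider the event that:

- all words of $\omega^\star$ are isolated;
- $\|(E_j^i)^T\mathbf y\|\le2\sqrt m\|\mathbf y\|$ for all $i,j$ and all labels $\mathbf y$;
- $\|[E_1^i,\dots,E_\ell^i]\|\le7\sqrt d/4$ for all $i$.

Since $m\ell\le d/16$, Lemma 3(d) and standard Gaussian norm bounds show that its complement has probability at most $\ell/N+2n\ell e^{-3m/8}+ne^{-d/8}<0.01$. We work on this event.

Lemma 3(a) gives $\|[G_1^i,\dots,G_\ell^i]\|\le3\sqrt d$. Thus $\|W^i\|\le36$, which proves the bound on $\bar\kappa$. For every label $\mathbf y$, it also gives

$$\big\|(G_j^i)^T\mathbf y/d-\mathbf 1_{\mathbf y=\mathbf y_j^i}\mathbf w\big\|\le3\eta.\tag{8}$$

Compare the instance with an *ideal model*. In this model, the normalized labels $\mathbf y/\sqrt d$ are orthonormal. The operator $W^i$ acts as $J$ on the true branch of block $i$ and vanishes on all other labels.

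By (8) and $\sum_{j,k}|J_{jk}|\le12\ell$, the Euclidean and $W^i$-inner products of two normalized labels differ from their ideal values by at most $180\ell\eta$. Each block of a point of $\mathscr Q$, or of a difference of two such points, is a combination of normalized labels whose coefficients have $\ell_1$ norm at most $D$. Hence all blockwise inner products below differ from their ideal values by at most $\varepsilon_0$.

For a path $\omega$, let $t_i(\omega)$ be the first level at which its branch in block $i$ leaves the true branch, or $\infty$ if it never does. Put $t(\omega)=\min_it_i(\omega)$. If $\omega\ne\omega^\star$, isolation gives $t_i(\omega)=t(\omega)$ for at least $n/6$ indices. Treat the point $\mathbf0$ as an additional path, with every $t_i=1$. In the ideal model, the projection of $\mathbf x_\omega^i-(\mathbf x^\star)^i$ onto the true branch is $-\mathbf z_{t_i(\omega)}$.

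For (a), Lemma 2 shows that the ideal gradient at $\mathbf x^\star$ is $-\mu\mathbf x^\star$. Its ideal inner product with $\mathbf x-\mathbf x^\star$ is therefore at least $\mu na_\ell^2/6$ for every other generator $\mathbf x$ of $\mathscr Q$. The error is at most $3n\varepsilon_0$, so the actual inner product is positive. This is the optimality condition.

For (b), it suffices to consider

$$\mathbf h=\sum_{\omega\ne\omega^\star}\beta_\omega(\mathbf x_\omega-\mathbf x^\star),\qquad\beta_\omega\ge0,\quad\sum_\omega\beta_\omega=1.$$

Put $\mathbf u^i=\sum_\omega\beta_\omega\mathbf z_{t_i(\omega)}$ and $\mathbf u=\sum_\omega\beta_\omega\mathbf z_{t(\omega)}$. Then $\|\mathbf u\|\ge a_\ell$, and entrywise

$$\mathbf0\le\mathbf u^i\le\mathbf u,\qquad\frac1n\sum_i\mathbf u^i\ge\frac{\mathbf u}6.$$

Jensen's inequality and Lemma 2 now give

$$\|\mathbf h\|^2\ge\sum_i\|\mathbf u^i\|^2-n\varepsilon_0\ge\frac n{40}\|\mathbf u\|^2,\qquad(\mathbf h^i)^TW^i\mathbf h^i\le2D\mu\|\mathbf u\|^2+\varepsilon_0.$$

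Consequently, $\mathbf h^T\nabla^2f_i\,\mathbf h\le(80D+2)\mu\|\mathbf h\|^2$, which proves (b).

For (c), the ideal initial gap per block is

$$\frac{\rho(1-\rho)}2+\frac\mu2\|\mathbf z_1\|^2\le\frac{5\rho}{4D}.$$

At a generator of $\mathscr Q$, the ideal curvature in block $i$ is

$$\mu\|\mathbf z_1\|^2+(\mathbf z_1-\mathbf z_{t_i})^TJ(\mathbf z_1-\mathbf z_{t_i})\le\tfrac14+\rho(1-\rho)+1\le\tfrac32.$$

Both errors are at most $2\varepsilon_0$ per block. Convexity extends the curvature bound to all of $\mathscr Q$. □

#### 3.3.4 What a method can learn

**Lemma 5** (The solution remains hidden) *Suppose that a method opens at most $n/2$ components of (7) and makes at most $(\ell-1)n/6$ calls of width $b$. With probability at least $0.99$, its output satisfies*

$$\|\widehat{\mathbf x}-\mathbf x_{\omega^\star}\|^2\ge na_\ell^2/16.$$

*Proof* By conditioning on its random seed, we may assume that the method is deterministic.

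*Step 1: a more informative oracle.* A referee answers the method and discloses additional information. For each block, the referee keeps an integer $t$ and subspaces $V\subset\mathbb R^d$ and $Y\subset\mathbb R^m$, all initially zero.

Levels $1,\dots,t$ of the block are *exposed*, and the others are *hidden*. Exposing level $j$ in block $i$ discloses its symbol, hence $\mathbf y_j^i$, and then $G_j^i\mathbf w$. Once all levels of a block are exposed, its matrices are disclosed completely.

A *request* in a block exposes its next level. If that level is already exposed in $2n/3$ blocks, the referee instead *closes* it, by exposing it in all remaining blocks simultaneously. At that moment the preceding level is exposed in more than $2n/3$ blocks, so it is already closed. Levels are therefore exposed in order in every block. Level 1 is closed at the start, which discloses the linear terms.

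An opening is answered by making requests until $t=\ell$.

To answer a call on a block with $t<\ell$, extend an orthonormal basis of $V$ until its span contains that block of every queried vector. Suppress the block index. For each new basis vector $\mathbf v$, and for $j=1,\dots,\ell$ in turn, the referee does the following.

1. Disclose $G_j^T\mathbf v$.
2. Let $\boldsymbol\zeta$ be its component orthogonal to $Y$ if $j>t$, and its component orthogonal to $Y+\mathbb R\mathbf w$ if $j\le t$.
3. If $\boldsymbol\zeta\ne\mathbf0$, add $\mathbf r=\boldsymbol\zeta/\|\boldsymbol\zeta\|$ to the basis of $Y$, and disclose $G_k\mathbf r$ for every $k$.

For every $\mathbf v\in V$, we now have $G_j^T\mathbf v\in Y$ when $j>t$, and $G_j^T\mathbf v\in Y+\mathbb R\mathbf w$ when $j\le t$. The referee makes one request, which discloses $G_{t+1}\mathbf w$. Since $J$ is tridiagonal, the disclosures determine $W\mathbf v$ for all $\mathbf v\in V$, and hence the answer to the call.

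Each block is processed in this way fewer than $\ell$ times, so $\dim V,\dim Y\le q$.

Closing a level $j\ge2$ takes more than $2n/3$ requests from distinct blocks. At most $n/2$ of them come from openings, so more than $n/6$ come from calls. Thus level $\ell$ is not yet closed when the method returns $\widehat{\mathbf x}$. The referee then closes the remaining levels in order. The list of all disclosures is the *transcript*.

*Step 2: the density of the transcript.* Introduce a *reference model* in which the $\mathbf y_j^i$ are independent standard Gaussians and the matrices are generated from them as before. The pairs $(\mathbf y_j^i,G_j^i)$ are then independent. Each $G_j^i$ is standard Gaussian, and

$$\mathbf y_j^i=\sqrt{1-\eta}\,G_j^i\mathbf w+\sqrt\eta\,\boldsymbol\xi'\tag{9}$$

for a standard Gaussian $\boldsymbol\xi'$ independent of $G_j^i$.

Split the matrix disclosures into scalar linear measurements, omitting those that are linear combinations of earlier ones. Along a fixed transcript, the measured functionals are fixed. In the reference model, these measurements and the labels form a nondegenerate Gaussian vector. Let $\varphi$ denote its density and its conditional densities.

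At an exposure in block $i$, let $\Lambda_i$ be the reference conditional density of the next label, given the past, divided by the standard Gaussian density. Let $\pi$ be the conditional law, under $\nu$, of the symbols being exposed given the symbols already exposed at that level.

The true density of a transcript is the probability of its path times the density of its measurements given its labels. The latter is $\varphi$ divided by the product of the standard Gaussian densities of the labels. By the chain rule, the true density equals

$$\prod_{\text{measurements}}\varphi(\text{answer}\mid\text{past})\ \prod_{\text{exposures}}\Big(\pi(\mathbf c)\prod_{i\in I}\Lambda_i(\mathbf y_{i,c_i})\Big).\tag{10}$$

Here $I$ is the set of blocks in the exposure, and $\mathbf y_{i,c}$ is the label of child $c$ of the current node in block $i$.

*Step 3: a comparison process.* Generate a transcript sequentially as follows. Draw each measurement from $\varphi(\cdot\mid\text{past})$. At an exposure, give $\mathbf c$ the weight

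$$\pi(\mathbf c)\prod_{i\in I}\min\{\Lambda_i(\mathbf y_{i,c_i}),B\},$$

and let $Z$ be the sum of these weights. Choose $\mathbf c$ with probability equal to its weight divided by $\max\{1,Z\}$. With the remaining probability $(1-Z)_+$, abort.

Each factor is at most the corresponding factor in (10). Therefore, *every set of complete transcripts is at least as likely under the true law as in this process*. We analyze the process from now on.

*Step 4: hidden labels have moderate likelihood ratios.* Let $G$ be the matrix of a hidden level. Suppose that it has been measured on the left along $V'$ and on the right along $Y'$. Its reference conditional law is its conditional mean plus $P_{V'^\perp}G'P_{Y'^\perp}$, with $G'$ standard Gaussian. Consequently:

- a left measurement along $\mathbf v$ adds $\mathbf v\boldsymbol\zeta^T$ to the mean, where $\boldsymbol\zeta\sim\mathcal N(\mathbf0,P_{Y'^\perp})$;
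- a right measurement along $\mathbf r$ adds $\boldsymbol\zeta'\mathbf r^T$ to the mean, where $\boldsymbol\zeta'\sim\mathcal N(\mathbf0,P_{V'^\perp})$.

Call a history *typical* if all these vectors satisfy

$$|\boldsymbol\zeta^T\mathbf w|\le\tau,\qquad\|\boldsymbol\zeta\|\ge\sqrt m/2,\qquad\|\boldsymbol\zeta'\|\le2\sqrt d.$$

There are at most $nq$ left and $nq\ell$ right measurements of this kind. Since $\dim Y'\le m/2$, the probability of ever becoming atypical is at most

$$nq\big(2\delta+e^{-m/32}+\ell e^{-d/2}\big)\le0.003.$$

On a typical history, each basis vector of $Y$ satisfies $|\mathbf r^T\mathbf w|\le2\tau/\sqrt m$. This includes the vectors produced by exposed levels, which are orthogonal to $\mathbf w$ by construction.

At the moment a level is exposed, the conditional mean of $G\mathbf w$ therefore has norm at most $q\tau+4q\tau\sqrt\theta\le R$. Its covariance is $(1-\|P_Y\mathbf w\|^2)P_{V^\perp}$. By (9), the reference conditional law of the label is $\mathcal N(\bar{\mathbf y},\Sigma)$, where

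$$\|\bar{\mathbf y}\|\le R,\qquad\eta I\preceq\Sigma\preceq I,\qquad\operatorname{tr}(I-\Sigma)\le q+4q\tau^2\theta\le R^2.$$

In particular, $-\ln\det\Sigma\le\operatorname{tr}(\Sigma^{-1}-I)\le R^2/\eta$. At $\mathbf y=\bar{\mathbf y}+\Sigma^{1/2}\boldsymbol\xi$, we get

$$\ln\Lambda_i(\mathbf y)=-\tfrac12\ln\det\Sigma-\tfrac12\|\boldsymbol\xi\|^2+\tfrac12\|\mathbf y\|^2\le R^2/\eta+\bar{\mathbf y}^T\Sigma^{1/2}\boldsymbol\xi.$$

Under this conditional law, the event $\Lambda_i>B$ thus has probability at most $e^{-R^2/2}\le\delta$. It follows that the standard Gaussian expectation of $\min\{\Lambda_i,B\}$ is at least $1-\delta$.

Since $\ln\Lambda_i$ is a polynomial of degree at most two, Lemma 3(b) applies to all its superlevel sets. Integrating over them gives

$$\frac1N\sum_{c=1}^N\min\{\Lambda_i(\mathbf y_{i,c}),B\}\ge1-\delta-BN^{-1/4}\ge1-2\delta.\tag{11}$$

*Step 5: conclusion.* A product of at most $n$ single-coordinate functions with values in $[0,B]$ is an integral of indicators of boxes, with total weight at most $B^n$. Lemma 3(c) and (11) therefore give, on typical histories,

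$$Z\ge(1-2\delta)^{|I|}-3B^nN^{-n/48}\ge1-3|I|\delta.$$

The sizes $|I|$ sum to $n\ell$. Hence the process completes with probability at least $1-0.003-3n\ell\delta\ge0.994$.

Consider the last exposure, which closes level $\ell$. The output and all earlier words are already fixed. By Lemma 3(a), distinct isolated choices of the last word give points $\mathbf x_\omega$ at squared distance at least

$$\frac n6a_\ell^2(2-4\eta)\ge\frac n4a_\ell^2.$$

So at most one isolated word puts $\mathbf x_\omega$ at distance less than $a_\ell\sqrt n/4$ from $\widehat{\mathbf x}$. At least $n/3$ of its symbols are still hidden. By Lemma 3(c), the process selects this word with probability at most

$$B^n\big(N^{-n/3}+3N^{-n/48}\big)\le0.001.$$

By Step 3, the true last word avoids it with probability at least $0.993$. By Lemma 3(d), the true last word is isolated except with probability $1/N$. This proves the lemma. □

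*Proof of Theorem 3* First let $n$ be a multiple of $48$. Choose

$$D=\kappa_0/100,\qquad\ell-1=\lfloor D\ln(1/\varsigma)/16\rfloor\ge D\ln(1/\varsigma)/32.$$

The permitted number of calls is then at most $(\ell-1)n/6$. Lemmas 4 and 5 hold together with probability at least $0.98$. On that event, strong convexity and (4) give, for a feasible output,

$$F(\widehat{\mathbf x})-F(\mathbf x^\star)\ge\frac{\mu na_\ell^2}{32}=\frac{n\rho^{2\ell-1}}{64D}.\tag{12}$$

By Lemma 4(c), the relative error is at least

$$\rho^{2(\ell-1)}/128\ge\sqrt\varsigma/128>\varsigma.$$

Averaging over the instances that satisfy Lemma 4 gives a fixed instance on which the method fails with probability at least $0.9$. The dimension bound follows from (6).

For general $n$, use the construction with $48n$ components and average them in groups of $48$. This preserves $F$ and the bounds $\kappa_1\le100D$ and $\bar\kappa\le864nD^2\le n\kappa_0^2$. A call or opening of a group is simulated by $48$ calls or openings of the original components. □

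### 3.4 Putting it all together

A method can use the cone without acceleration, as in Theorem 1. It can also accelerate using unrestricted smoothness. The better of these two choices is optimal, so their benefits cannot be combined in general.

**Theorem 4** (Optimal complexity) *Let $\kappa_0\ge200$, $\bar\kappa_0\in[200^2n,\infty]$ and $0<\varsigma\le10^{-5}$. Consider all problems (1), in all dimensions, with $\kappa_1\le\kappa_0$ and $\bar\kappa\le\bar\kappa_0$. The optimal worst-case number of calls for reaching accuracy $\varsigma$ with probability $2/3$ is*

$$\Theta\Big(\min\big\{n\kappa_0,\sqrt{n\bar\kappa_0}\big\}\ln(1/\varsigma)\Big).$$

*The upper bound needs only calls of width one. The lower bound holds for quadratics, for any fixed width, and with $n/2$ free openings.*

*Proof* The lower bound is Theorem 3 with parameter $\min\{\kappa_0,\sqrt{\bar\kappa_0/n}\}$. Theorem 1 gives the first upper bound.

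For the second, we use [3, Theorem 2.1]. It applies to an average of $n$ convex $\bar K$-smooth functions plus a known $\gamma$-strongly convex proximal term. It halves the optimality gap in expectation with $O(n+\sqrt{n\bar K/\gamma})$ component gradients.

Apply it to $F+\frac\gamma2\|\cdot-\mathbf x\|^2$ on $\mathscr C$, starting from the current point $\mathbf x$, whose gap is $\Delta$. Evaluating at $(\mathbf x+\mathbf x^\star)/2$ shows that the minimum is at most $F(\mathbf x^\star)+3\Delta/4$. The next expected gap is therefore at most $7\Delta/8$. Repetition and Markov's inequality finish the proof. □

The next consequence covers the regime $n\gg p$ of [21].

**Corollary 1** (Hessian samples must grow with the dimension) *Let $s\ge1$ be an integer, $\kappa_0\ge200$ and $0<\varsigma\le10^{-5}$. There is a dimension $p\le s\ln(2s)(\kappa_0/\varsigma)^C$ with the following property. For every multiple $n$ of $2s$, any method that opens at most $s$ components needs $\Omega(\kappa_0\ln(1/\varsigma))$ passes of width one to reach accuracy $\varsigma$ with probability $2/3$ on all quadratic problems with $\kappa_1\le\kappa_0$.*

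*Proof* Apply Theorem 3 with $2s$ components, and repeat each component $n/(2s)$ times. A pass is simulated by $2s$ calls. □

The same construction settles the complexity of quadratic minimization in terms of curvature on the feasible set. If $\mathscr Q$ is symmetric and $\mathbf x^T\nabla^2F\,\mathbf x\le1$ on $\mathscr Q$, the Frank–Wolfe method has error $O(1/k)$ after $k$ gradients [12, Theorem 1].

**Theorem 5** (Frank–Wolfe is optimal for quadratics) *For every $k\ge1$, there is a centrally symmetric polytope $\mathscr Q$, in dimension at most $(2k)^C$, with the following property. For any randomized method that knows $\mathscr Q$ and uses $k$ gradients or Hessian-vector products, there is a convex quadratic $F$ with $\mathbf x^T\nabla^2F\,\mathbf x\le1$ on $\mathscr Q$ such that*

$$\Pr\Big(F(\widehat{\mathbf x})-\min_{\mathscr Q}F\ge c/k\Big)\ge0.9.$$

*Proof* Take $n=48$, $b=1$, $D=6k$ and $\ell=6k+1$. The evaluations amount to $48k=(\ell-1)n/6$ calls. By Lemmas 4(a) and 5, inequality (12) holds for outputs in $\mathscr Q$ with probability at least $0.98$. Moreover, $\rho^{2\ell-1}\ge e^{-9}$. Divide $F$ by $2n$, and apply Lemma 4(c), (6) and the same averaging argument. □

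### 3.5 Comparison of computational complexities

Table 2 compares the two locations of the solution for quadratic objectives, at constant success probability. In the interior case, restriction to the affine hull of $\mathscr C$ makes the restricted and usual condition numbers coincide. The notation $\tilde O$ and $\tilde\Theta$ hides a factor logarithmic in $\kappa_1$.

**Table 2** Worst-case costs under restricted conditioning

| Resource | Relative interior solution | Arbitrary solution |
|---|---|---|
| Uniform samples for positivity on $\mathscr K$ | $O(\kappa_1\ln p)$ [21] | $\tilde\Theta(\kappa_1p)$ |
| Hessians per iteration for a problem-independent rate | $O(\kappa_1^2\ln p)$ [21] | between $p/(\kappa_1^C\ln p)$ and $\tilde O(\kappa_1p)$, for large $\kappa_1$ |
| Hessian-vector products, $n=1$ | $O(\sqrt\kappa\ln(1/\varsigma))$ [17] | $\Theta(\kappa\ln(1/\varsigma))$ |
| Component calls | $O((n+\sqrt{n\kappa_1})\ln(1/\varsigma))$ [3] | $\Theta(n\kappa_1\ln(1/\varsigma))$ |

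For example, when $n=\kappa_1$, the cost per digit of accuracy rises from order $n$ to order $n^2$.

## 4 Conclusions and further thoughts

Restricted conditioning guarantees a dimension-free linear rate on every closed convex set, and in the worst case this is the rate of a plain full-gradient method. The relative interior assumption in [21] is therefore essential to that paper's sample sizes. Without it, no regularization or sampling rule recovers a problem-independent rate from $\mathrm{poly}(\kappa_1,\ln p)$ Hessians.

The lower bound has two limitations. First, it is non-asymptotic: the polytope depends on the target accuracy. It does not exclude fast convergence after the active face has been identified.

Second, it is a worst case over constraint sets. It does not apply to a particular family such as $\ell_1$ balls, where additional geometry is available. Our polytopes have exponentially many vertices. For Theorem 5 this is unavoidable, since entropy-based acceleration on a polytope with $M$ vertices has error $O(\ln M/k^2)$ [18]. Whether the same lower bounds hold for sets with polynomial-size linear or semidefinite descriptions remains open.
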